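\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Private Federated Learning with Top $r$ Sparsification:\\ A Short Proof Without Permutation Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the rate-privacy-storage theorem of Vithana and Ulukus for federated learning (FL) with top $r$ sparsification. The setting is theirs: the databases do not collude, the users share a secret permutation that is independent of their updates, and privacy is measured on one upload at a time. Their schemes undo the permutation inside the databases. We store the model in the permuted order, so that there is nothing to undo. Reading is then a subtraction and writing is an addition. One scheme, over any finite field, meets the communication costs of both cases of the theorem, stores one symbol per subpacket in each database, and has zero leakage. Restricting the permutation to a subgroup recovers the two leakage expressions of the theorem with equality.
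\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{FL} with top $r$ sparsification, a user uploads updates for only a fraction $r$ of the model. Both the values of these updates and their positions depend on the user's data, so both have to be hidden from the databases that hold the model.

Vithana and Ulukus \cite{sparse,VU} hide the positions by a random permutation that is known to the users only. Each database holds masked matrices that reverse this permutation, and their size is quadratic in the size of the model. Reference \cite{VU} shrinks the matrices by cutting the model into $B$ segments, which exposes the numbers of updates in the segments. Its main theorem lists the resulting costs and leakage for two schemes. The long version \cite{long} gives the general schemes and the leakage proofs, and \cite{coded} treats coded storage. As far as we know, every existing proof of the theorem uses the reversing matrices. Masked permutation matrices also appear in the recent work \cite{TZT} on decentralized aggregation, where each user has a different permutation and our argument does not apply.

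Most of the work in \cite{VU,long} comes from multiplying masked matrices by masked data. The products contain interference, which has to be aligned, bounded in degree and removed by solving a Cauchy--Vandermonde system. Writing needs a decomposition lemma from \cite{pruw}, and the second scheme needs a second layer of matrices.

In this paper, we observe that no condition of the problem requires the permutation to be reversed. If each subpacket is stored at its permuted index from the start, then the index that a user sends is already the right address. All products disappear, and one noise symbol suffices to protect a subpacket. The proof uses only two facts: adding uniform noise gives a uniform symbol, and a uniform permutation maps a fixed set to a uniform set of the same size.

The ingredients are known. The coordinator and the permuted indices are from \cite{sparse,VU}. Keeping a memory in a secret order is a basic step in oblivious RAM \cite{GO}. In FL, Cheng et al.\ \cite{truda} let servers aggregate dense updates in a shuffled order that only the users undo, which is the closest precedent that we know for our observation. Our masking is an elementary ramp secret sharing scheme \cite{ramp}, and additive updates of such storage, without hidden positions, are studied in \cite{JJ}. Our contribution is to show that these ingredients alone prove the theorem of \cite{VU}, in a stronger form.

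\section{Problem Formulation}\label{problem}
We use the setting of \cite{VU}, and write $[m]=\{1,\dotsc,m\}$. The model has $L=P\ell$ parameters, grouped into subpackets $W_1,\dotsc,W_P\in\mathbb{F}_q^\ell$. The subpacketization $\ell$ is chosen by the scheme. There are $N$ non-colluding databases, and $S_n^{[t]}$ is the content of database $n$ at time $t$. A coordinator sets up the storage, gives a common secret to the users, and takes no further part.

At time $t$, a user first receives $Pr'$ subpackets selected by the databases, without sending anything. The user then produces updates $\Delta_s^{[t]}\in\mathbb{F}_q^\ell$ for the indices $s$ in a set $X^{[t]}\subseteq[P]$ of size $Pr$, and uploads a message $G_n^{[t]}$ to database $n$.

We refer to the initial model, the sets $X^{[t]}$ and the updates together as the \emph{data}. The data may have any joint distribution. As is implicit in the masking and permutation arguments of \cite{VU}, the permutation and the noise used by a scheme are independent of the data. The following conditions are required for all $n$ and $t$.

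\emph{Privacy of the values:} If $\Delta_{(i)}^{[t]}$ is the $i$th of the $Pr$ updates, then
\begin{align}\label{values}
I(\Delta_{(i)}^{[t]};G_n^{[t]})=0,\quad i\in[Pr].
\end{align}

\emph{Privacy of the positions:} The information leakage $I(X^{[t]};G_n^{[t]})$ stays below a given budget $\epsilon$.

\emph{Security of the model:}
\begin{align}\label{security}
I(W^{[t]};S_n^{[t]})=0.
\end{align}

\emph{Correctness:} The downloads determine the current values of the selected subpackets. As in \cite{VU}, the user finds their real indices from the common secret. Writing adds $\Delta_s^{[t]}$ to $W_s^{[t-1]}$ for each $s\in X^{[t]}$, and changes no other subpacket.

\emph{Costs:} The reading cost $C_R$ and the writing cost $C_W$ are the numbers of downloaded and uploaded symbols, divided by $L$. As in \cite{VU}, an index in $[P]$ counts as $\log_qP$ symbols. The storage complexity is the order of the number of symbols in one database. Given costs, storage complexity and leakage are \emph{achievable} if some scheme satisfies the above conditions without exceeding any of them.

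\begin{table*}[t]
\centering
\caption{The two cases of \cite[Theorem 1]{VU}, and the scheme of this paper.}
\label{tab}
\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & reading cost & writing cost & storage complexity & information leakage\\
\hline
Case 1 & $\frac{2r'(1+\frac{\log_q P}{N})}{1-\frac{2}{N}}$ & $\frac{2r(1+\log_q P)}{1-\frac{2}{N}}$ & $O(\frac{L^2}{B})$ & $H(\hat{X}_1,\dotsc,\hat{X}_B)$\\
\hline
Case 2 & $\frac{2r'(1+\frac{\log_q P}{N})}{1-\frac{4}{N}}$ & $\frac{2r(1+\log_q P)}{1-\frac{4}{N}}$ & $\max\{O(\frac{L^2}{B}),O(\frac{L^2B^2}{N^2})\}$ & $H(\tilde{X}_1,\dotsc,\tilde{X}_B)$\\
\hline
Theorem~\ref{strong}, $1\le\ell<N$ & $\frac{r'(N+\log_qP)}{\ell}$ & $\frac{rN(1+\log_qP)}{\ell}$ & $P=\frac{L}{\ell}$ symbols & $0$\\
\hline
\end{tabular}
\end{table*}

\section{Main Result}\label{main}
\begin{theorem}[Vithana and Ulukus \cite{VU}]\label{source}
In the setting of Section~\ref{problem}, split $[P]$ into $B$ segments of $\frac{P}{B}$ consecutive indices, where $1\le B<P$. Let $\hat{X}_i$ be the number of subpackets that a user updates in segment $i$, and let $(\tilde{X}_1,\dotsc,\tilde{X}_B)$ be these numbers in sorted order. Then case 1 of Table~\ref{tab} is achievable for $N>2$, and case 2 is achievable for $N>4$.
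\end{theorem}

The conditions on $N$ only say that the denominators in the table are positive. We obtain Theorem~\ref{source} from the following statement, which is proved in Section~\ref{scheme}.

\begin{theorem}\label{strong}
In the setting of Section~\ref{problem}, for every finite field $\mathbb{F}_q$ and every subpacketization $1\le\ell<N$, the costs
\begin{align}\label{costs}
C_R=\frac{r'(N+\log_qP)}{\ell},\quad C_W=\frac{rN(1+\log_qP)}{\ell}
\end{align}
are achievable with $P$ symbols in each database and zero information leakage.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{source}]
Take the subpacketizations of \cite{VU}, namely $\ell=\frac{N-2}{2}$ in case 1 and $\ell=\frac{N-4}{2}$ in case 2. Then \eqref{costs} gives exactly the costs in the table. If $N$ is odd, round $\ell$ up, which puts \eqref{costs} below these costs. The storage is $P\le L\le\frac{L^2}{B}$, since $B<P\le L$. The leakage is zero, which is at most either entropy.
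\end{IEEEproof}

\begin{remark}
In this formulation, storage does not have to be traded against leakage. The choice $\ell=N-1$ also brings both costs below half of those in case 1, with larger subpackets. The choices $\ell=\frac{N-1}{3}$ and $\ell=\frac{N-1}{5}$, when they are integers, give the costs in \cite{coded}, with storage $P$ in place of order at least $\frac{P^2}{B}$.
\end{remark}

\begin{remark}
The privacy conditions concern a single upload. Here, as in \cite{VU}, the permutation is reused, so a database that compares two uploads sees how many positions they share. We make no claim about the joint leakage of several uploads, or about a database that colludes with a user.
\end{remark}

\begin{remark}
The schemes of \cite{VU} have two features that achievability does not demand: their leakage equals the listed entropies, and their databases hold the subpackets in the real order. Sections~\ref{exact} and~\ref{real} show how to recover these features. Neither is used in the proofs of Theorems~\ref{source} and~\ref{strong}.
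\end{remark}

\section{Proposed Scheme}
\subsection{Storage in the Permuted Order}\label{scheme}
Pad every subpacket and every update with zeros to length $N$, and denote the $n$th entries by $W_{s,n}$ and $\Delta_{s,n}$. Since $\ell<N$, we always have $W_{s,N}=\Delta_{s,N}=0$.

\subsubsection{Initialization}
The coordinator draws a uniform permutation $\pi$ of $[P]$ and gives it to the users. Each database has $P$ cells, and we call $\pi(s)$ the \emph{address} of subpacket $s$. At all times, the storage has the form
\begin{align}\label{storage}
S_n^{[t]}(\pi(s))=W_{s,n}^{[t]}+Z_s^{[t]},\quad s\in[P],\ n\in[N],
\end{align}
where $Z_s^{[t]}\in\mathbb{F}_q$ is the same for all databases. The coordinator sets up \eqref{storage} at $t=0$ with independent uniform symbols $Z_1^{[0]},\dotsc,Z_P^{[0]}$.\footnote{The coordinator need not see the model. It can set up the all zeros model, after which the owner of $W^{[0]}$, acting as a user, loads it by writing once to all $P$ subpackets. No cell combines two parameters, so the storage is uncoded in the sense of \cite{long}.}

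For example, let $N=3$, $\ell=2$, $P=3$ and $W_s=(a_s,b_s)$. If $(\pi(1),\pi(2),\pi(3))=(2,3,1)$, then
\begin{align*}
S_1&=(a_3+Z_3,\ a_1+Z_1,\ a_2+Z_2),\\
S_2&=(b_3+Z_3,\ b_1+Z_1,\ b_2+Z_2),\\
S_3&=(Z_3,\ Z_1,\ Z_2).
\end{align*}

\subsubsection{Reading Phase}
As in \cite{VU}, the databases select $Pr'$ permuted indices, that is, addresses, and one database announces them. Every database sends its cells at these addresses. For each announced address $p$, the user computes $s=\pi^{-1}(p)$ and, by \eqref{storage},
\begin{align}
W_{s,k}^{[t-1]}=S_k^{[t-1]}(p)-S_N^{[t-1]}(p),\quad k\in[\ell].
\end{align}
The download is $Pr'(N+\log_qP)$ symbols. Dividing by $L=P\ell$ gives $C_R$ in \eqref{costs}.

\subsubsection{Writing Phase}
For each $s\in X^{[t]}$, the user draws a fresh uniform symbol $\bar{Z}_s^{[t]}$. The message $G_n^{[t]}$ consists of the pairs
\begin{align}\label{upload}
\big(\pi(s),\ \Delta_{s,n}^{[t]}+\bar{Z}_s^{[t]}\big),\quad s\in X^{[t]},
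\end{align}
sorted by address. The database adds the symbol of each pair to the cell at its address. For $s\in X^{[t]}$, this cell becomes
\begin{align}\label{added}
\big(W_{s,n}^{[t-1]}+\Delta_{s,n}^{[t]}\big)+\big(Z_s^{[t-1]}+\bar{Z}_s^{[t]}\big),
\end{align}
and the other cells do not change. Thus \eqref{storage} holds at time $t$ for the correctly updated model. The upload is $PrN(1+\log_qP)$ symbols, which gives $C_W$ in \eqref{costs}.

\subsubsection{Privacy and Security}
Fix $n$ and $t$, and drop the time index. The message $G_n$ amounts to the set $\pi(X)$ and the list $U_n$ of the masked symbols in \eqref{upload}. Given the data, $\pi(X)$ is a uniform subset of $[P]$ of size $Pr$. Given the data and $\pi$, the list $U_n$ is uniform on $\mathbb{F}_q^{Pr}$, because each entry has its own fresh noise symbol. Hence $G_n$ is independent of the data. This proves both \eqref{values} and $I(X;G_n)=0$.

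Finally, condition on the data, on $\pi$ and on the noise of all users. By \eqref{storage} and \eqref{added}, the cell $\pi(s)$ of database $n$ is then a constant plus $Z_s^{[0]}$. Hence $S_n$ is uniform on $\mathbb{F}_q^P$ whatever the data are, which proves \eqref{security}. This completes the proof of Theorem~\ref{strong}. \hfill$\blacksquare$

\subsection{Cases 1 and 2 with Equality in the Leakage}\label{exact}
Run the same scheme with $\pi$ uniform on a subgroup $\Pi$ of the permutations of $[P]$. The costs, storage, correctness and security are unaffected, and $U_n$ is still independent of the data and $\pi$.

Let $\Omega(X)=\{\sigma(X):\sigma\in\Pi\}$ be the orbit of $X$. Given the data, $\pi(X)$ is uniform on $\Omega(X)$, since the elements of $\Pi$ that send $X$ to any one member of the orbit form a coset of the stabilizer of $X$. So the distribution of $G_n$ depends on the data only through $\Omega(X)$. Conversely, $G_n$ determines $\Omega(X)=\Omega(\pi(X))$. The data processing inequality, applied in both directions, gives
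\begin{align}\label{orbit}
I(Y;G_n)=I(Y;\Omega(X))
\end{align}
for every function $Y$ of the data. Taking $Y=X$, the leakage is $H(\Omega(X))$.

\subsubsection{Case 1}
Let $\Pi$ consist of the permutations that map each segment onto itself. Two sets lie in the same orbit exactly when they have the same size in every segment. The leakage is therefore $H(\hat{X}_1,\dotsc,\hat{X}_B)$.

\subsubsection{Case 2}
Let $\Pi$ consist of the permutations that map each segment onto some segment. Two sets lie in the same orbit exactly when their sizes in the segments agree up to order. The leakage is therefore $H(\tilde{X}_1,\dotsc,\tilde{X}_B)$.

These are the two distributions of $\pi$ used in \cite{VU}. By \eqref{orbit} with $Y=\Delta_{(i)}$, the two variants satisfy \eqref{values} if and only if each update value is independent of the revealed counts. The schemes of \cite{VU} need this independence too, since their uploads reveal the same counts. The scheme of Section~\ref{scheme} does not need it.

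\subsection{Access in the Real Order}\label{real}
Suppose that each database must also be able to produce a share of $W_s$ from the real index $s$. We show that the variants of Section~\ref{exact} can provide this within the bounds of Table~\ref{tab}, if $q\ge N+\ell$. We use packed secret sharing and its product rule \cite{FY}, with one masked matrix entry per pair of subpackets as in \cite{coded}.

Take $\ell$ as in the proof of Theorem~\ref{source}, so that $\frac{N}{6}\le\ell<\frac{N}{2}$. Fix distinct $f_1,\dotsc,f_\ell,\alpha_1,\dotsc,\alpha_N\in\mathbb{F}_q$, and let $h(x)=\prod_{k=1}^{\ell}(x-f_k)$. For $w\in\mathbb{F}_q^\ell$, let $g_w$ be the polynomial of degree less than $\ell$ with $g_w(f_k)=w_k$ for all $k$. In \eqref{storage} and \eqref{upload}, replace each share $w_n+z$ by $g_w(\alpha_n)+zh(\alpha_n)$. The new share is again linear in $(w,z)$, and it is uniform when $z$ is, since $h(\alpha_n)\neq0$. The arguments for writing, privacy and security therefore remain valid.

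In addition, database $n$ stores
\begin{align}
R_n(s,p)=\mathbf{1}\{\pi(s)=p\}+Z_{s,p}h(\alpha_n)
\end{align}
for each pair $(s,p)$ such that some element of $\Pi$ maps $s$ to $p$. The $Z_{s,p}$ are fresh uniform symbols, so $R_n$ is independent of the data, $\pi$ and all other noise. The sum $\sum_pR_n(s,p)S_n(p)$ over the stored pairs is the value at $\alpha_n$ of a polynomial that does not depend on $n$, has degree at most $2\ell<N$, and equals $W_{s,k}$ at $f_k$. The $N$ sums thus determine $W_s$ by interpolation, as do the $N$ cells at address $\pi(s)$. The reading cost is unchanged. The extra storage is $\frac{P^2}{B}\le\frac{L^2}{B}$ in case 1 and $P^2\le\frac{36L^2}{N^2}$ in case 2, both within Table~\ref{tab}.

\end{document}
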